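\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cov}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\db}{\mathcal{DB}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof for Truthful Data Auctions\\ in Retrieval Augmented Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exclusive sale of data points to buyers with coverage-based valuations, a model of data markets for Retrieval Augmented Generation (RAG) due to Han, Esmaeili, Albert and Xu. Their main theorem gives a polynomial-time allocation rule that is monotonic and obtains a $1-1/e$ fraction of the optimal welfare. A version of Myerson's lemma then turns it into a truthful auction. We prove the theorem, payments included, from two inequalities. The first shows that every vector of expected coverages in a fixed polytope can be delivered exactly. The second says that the vector chosen at one bid is still available at another. It gives monotonicity, incentive compatibility and individual rationality in a line each, without Myerson's lemma. The allocation rule is unchanged and the tools are classical. The same argument, with one line altered, gives the ratio $1-(1-1/m)^m$ for $m$ bidders.
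\end{abstract}

\section{Introduction}

A generative AI system that uses Retrieval Augmented Generation (RAG) \cite{lewis} consults a collection of documents before it answers a query. Its operator therefore has a reason to pay for documents, and most of all for those that cover topics the collection does not yet reach. When each document is licensed to a single operator, the owner of the data faces a combinatorial auction.

Han, Esmaeili, Albert and Xu \cite{han} formalized this auction and showed that maximizing its welfare is NP-hard. Their algorithm \textsc{LPRMono} solves a linear program (LP), rounds the solution, and discards (``burns'') each bidder's dataset with a suitable probability. Their main result \cite[Theorem 4.4]{han} is that this rule is monotonic and $(1-1/e)$-approximate. They reach a truthful auction in three stages. A comparative-statics lemma shows that the LP solution is monotonic, burning passes this property to the allocation, and a discrete form of Myerson's lemma \cite{myerson} supplies payments as telescoping sums.

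In this paper we reach the same conclusions directly, by treating the seller as choosing from a fixed menu of expected coverages. Our contributions are listed below. The proofs are in the appendix, and the only outside result they use is that LPs can be solved in polynomial time.

\begin{enumerate}[leftmargin=*]
\item \textbf{A Short Proof at Full Strength:} Sections \ref{sec:welfare} and \ref{sec:ic} establish the theorem of \cite{han} for \textsc{LPRMono} itself, together with incentive compatibility and individual rationality. One evident inequality, \eqref{eq:key}, does the work of the comparative-statics lemma, the LP monotonicity lemma and the Myerson-type lemma \cite[Lemmas A.2, 4.5 and 4.2]{han}.

\item \textbf{Simpler Payments:} The prices have a closed form, and the whole auction solves $m+1$ LPs for $m$ bidders. The prices in \cite{han} require the allocation at every possible bid below each reported one. In particular, we do not need the set of possible bids to be finite.

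\item \textbf{A Better Ratio from the Same Proof:} Changing only the rounding probabilities and the scaling constant raises the ratio to $1-(1-1/m)^m$ (Proposition \ref{prop:m}). This is $3/4$ for two bidders and $19/27$ for three.
\end{enumerate}

The simplification has a limited scope. The original proof is already elementary, and we keep its LP, its rounding and its burning step. Our Lemma \ref{lem:deliver} is the calculation of \cite[Lemmas 3.5 and 4.6]{han}, reproved in condensed form. The steps that disappear are those on the incentive side, and they are removed by known ideas, credited next. We claim no new technique.

\subsection{Additional Discussion on Related Work}

\textbf{Truthful mechanisms from relaxations.} Dropping winners after rounding, so that their expected value is proportional to their LP value, goes back to Archer, Papadimitriou, Talwar and Tardos \cite{archer}. It was reused by Dobzinski, Fu and Kleinberg \cite{dfk}, and data burning is its counterpart for coverage. Lavi and Swamy \cite{lavi} showed that if a scaled LP solution can be realized exactly in expectation, then the scaled Vickrey--Clarke--Groves (VCG) prices \cite{vickrey,clarke,groves} of the LP are truthful. Fadaei \cite{fadaei} describes the common pattern of these mechanisms. Our proof applies this pattern to the model of \cite{han}. Only one number per bidder has to be realized exactly there, so the convex decomposition of \cite{lavi} is unnecessary. Expressing truthfulness as a subgradient inequality, as in \eqref{eq:key}, is standard; see Rochet \cite{rochet}.

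\textbf{Auctions with coverage valuations.} Goel, Karande and Wang \cite{goel} studied valuations that are a private scalar times a common public set function. Dughmi, Roughgarden and Yan \cite{dry} gave a $(1-1/e)$-approximate mechanism that is truthful in expectation even when the coverage functions are private. Their mechanism must sample according to the exact optimum of a nonlinear convex program. This calls for a separate analysis of numerical conditioning, which neither \cite{han} nor our proof needs.

\textbf{Randomized rounding.} The estimate behind Lemma \ref{lem:deliver} is the one Goemans and Williamson \cite{gw} used for MAX SAT. The rounding function in Proposition \ref{prop:m} is their $1-4^{-x}$ when $m=2$, and it tends to the function $1-e^{-x}$ of \cite{dry} as $m$ grows. For submodular welfare without incentives, the ratio $1-(1-1/m)^m$ appears in Feldman, Naor and Schwartz \cite{fns}.

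\section{Model and Problem Statement}\label{sec:model}

We use the model of \cite{han}. A seller holds a database $\db$ of $n$ points with a distance $d$, and faces $m$ bidders.

\paragraph{Coverage-Based Value Function:} Bidder $i$ has a weight $w_{ij}\ge 0$ and a radius $r_{ij}$ for each point $j$. Let $N_i(j)=\{k\in\db : d(j,k)\le r_{ij}\}$. A dataset $\D\subseteq\db$ is worth $\theta_i\,\cov_i(\D)$ to bidder $i$, where $\theta_i\ge0$ and
\[
\cov_i(\D)=\sum_{j\in\db} w_{ij}\cdot\mathbf{1}\big[\D\cap N_i(j)\neq\emptyset\big].
\]

\paragraph{Public and Private Parameters:} Only the type $\theta_i$ is private. Types and bids lie in a public set $\Lambda$ of nonnegative numbers. In \cite{han} this set is finite and each bidder's weights sum to one. We need neither assumption, and the sets $N_i(j)$ may be arbitrary.

\paragraph{Bidding Setting and Objectives:} Given bids $\bb=(b_1,\dots,b_m)$, a mechanism outputs random pairwise disjoint datasets $\D_1,\dots,\D_m$ and prices $p_1,\dots,p_m$. Bidder $i$ has utility $\theta_i\,\E[\cov_i(\D_i)]-p_i$. Let $\W^*(\bb)$ be the maximum of $\sum_i b_i\,\cov_i(\D_i)$ over all choices of disjoint datasets. The mechanism is
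\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{$\alpha$-approximate} if $\sum_i b_i\,\E[\cov_i(\D_i)]\ge\alpha\,\W^*(\bb)$ for all $\bb$;
\item \emph{monotonic} if $\E[\cov_i(\D_i)]$ is nondecreasing in $b_i$;
\item \emph{incentive compatible} if the bid $b_i=\theta_i$ maximizes the utility of bidder $i$;
\item \emph{individually rational} if that bid gives bidder $i$ nonnegative utility.
\end{itemize}
The last three conditions must hold for every bidder $i$, every type, and every profile $\bb_{-i}$ of other bids.

\paragraph{Computation:} Inputs are rational. An optimal solution of a feasible and bounded rational LP can be computed exactly in deterministic polynomial time \cite{khachiyan}. We fix any solver that does so; how it breaks ties is irrelevant. A random choice with specified probabilities counts as one step, a convention that the algorithm of \cite{han} also needs.

\section{Welfare Maximization: A Menu of Expected Coverages}\label{sec:welfare}

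We first describe what the seller can offer, without reference to any bids. Put $\alpha=1-1/e$. Let $P$ be the feasible region of the LP in \cite{han}, that is, the set of pairs $X,C\in[0,1]^{m\times n}$ with
\begin{equation}\label{eq:P}
\sum_{i} X_{ik}\le 1\quad\text{for all }k,
\qquad\qquad
C_{ij}\le\sum_{k\in N_i(j)}X_{ik}\quad\text{for all }i,j.
\end{equation}
Here $X_{ik}$ is the share of point $k$ given to bidder $i$, and $C_{ij}$ is the extent to which $j$ is covered for $i$.

\begin{definition}[Promise]
The \emph{promise} of $(X,C)\in P$ is the vector $z$ with entries $z_i=\alpha\sum_j w_{ij}C_{ij}$.
\end{definition}

Algorithm \ref{alg:deliver} keeps any promise exactly. Independent rounding gives each bidder at least the promised amount in expectation, and burning removes the surplus.

\begin{algorithm}[ht]
\caption{Round and Burn}\label{alg:deliver}
\begin{algorithmic}[1]
\REQUIRE $(X,C)\in P$, with promise $z$.
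\STATE Independently for each point $k$, put $k$ in at most one of $S_1,\dots,S_m$, choosing $S_i$ with probability $X_{ik}$.
\STATE For each $i$, compute $\mu_i=\sum_j w_{ij}\big(1-\prod_{k\in N_i(j)}(1-X_{ik})\big)$.
\STATE For each $i$, using a fresh coin, set $\D_i=S_i$ with probability $z_i/\mu_i$ (read as $0$ if $z_i=0$). Otherwise set $\D_i=\emptyset$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:deliver}
For every $(X,C)\in P$, Algorithm \ref{alg:deliver} is well defined and outputs disjoint datasets with $\E[\cov_i(\D_i)]=z_i$ for all $i$.
\end{lemma}

The proof is in Appendix \ref{app:deliver}.

\section{Incentive Compatible Welfare Maximization}\label{sec:ic}

Since weights and radii are public, no bidder can influence the set of promises. Algorithm \ref{alg:auction} selects the best promise for the reported bids and charges VCG prices. For any vector $\bb\ge0$, let
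\begin{equation}\label{eq:V}
V(\bb)=\max\Big\{\sum_i b_i z_i \;:\; z\text{ is the promise of a point of }P\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Best Promise with VCG Prices}\label{alg:auction}
\begin{algorithmic}[1]
\REQUIRE Bids $\bb$.
\STATE Find $(X,C)\in P$ maximizing $\sum_i b_i\sum_j w_{ij}C_{ij}$, and let $z(\bb)$ be its promise.
\STATE Allocate by running Algorithm \ref{alg:deliver} on $(X,C)$.
\STATE Charge each bidder $i$ the price $p_i=b_i\,z_i(\bb)-V(\bb)+V(0,\bb_{-i})$.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 are exactly \textsc{LPRMono} \cite[Algorithm 2]{han}, so the following statement contains \cite[Theorem 4.4]{han}.

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:auction} runs in polynomial time. It is $(1-1/e)$-approximate, monotonic, incentive compatible and individually rational, and its prices are nonnegative.
\end{theorem}

The proof, in Appendix \ref{app:main}, rests on one observation. Fix $i$ and $\bb_{-i}$, and abbreviate $V(t)=V(t,\bb_{-i})$ and $z_i(t)=z_i(t,\bb_{-i})$. If bidder $i$ moves from bid $t$ to bid $s$, the promise selected at $t$ remains available, and its value changes by $(s-t)z_i(t)$. Hence
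\begin{equation}\label{eq:key}
V(s)\;\ge\;V(t)+(s-t)\,z_i(t)\qquad\text{for all }s,t\ge0.
\end{equation}
Each incentive property in the theorem follows by substituting into \eqref{eq:key}.

The rounding enters this argument only through Lemma \ref{lem:deliver}, so a better rounding improves the auction at once.

\begin{proposition}\label{prop:m}
Let $m\ge2$ and $\beta=(1-1/m)^m$. Take $\alpha=1-\beta$ in the definition of a promise, and replace $X_{ik}$ by $1-\beta^{X_{ik}}$ in Steps 1 and 2 of Algorithm \ref{alg:deliver}. Then Theorem \ref{thm:main} holds with ratio $1-(1-1/m)^m$.
\end{proposition}

The proof is in Appendix \ref{app:m}. This ratio exceeds $1-1/e$ for every $m$ but tends to it as $m$ grows. It therefore does not settle whether a larger constant is possible for all $m$, a question raised in \cite{han}.

\begin{thebibliography}{99}

\bibitem{archer}
A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos.
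An approximate truthful mechanism for combinatorial auctions with single parameter agents.
\emph{Internet Mathematics}, 1(2):129--150, 2004.

\bibitem{clarke}
E.~H. Clarke.
Multipart pricing of public goods.
\emph{Public Choice}, 11:17--33, 1971.

\bibitem{dfk}
S.~Dobzinski, H.~Fu, and R.~Kleinberg.
Truthfulness via proxies.
arXiv:1011.3232, 2010.

\bibitem{dry}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions.
In \emph{STOC}, pages 149--158, 2011. Full version: arXiv:1103.0040.

\bibitem{fadaei}
S.~Fadaei.
A note on relaxation and rounding in algorithmic mechanism design.
arXiv:1608.04768, 2016.

\bibitem{fns}
M.~Feldman, J.~Naor, and R.~Schwartz.
A unified continuous greedy algorithm for submodular maximization.
In \emph{FOCS}, 2011.

\bibitem{goel}
G.~Goel, C.~Karande, and L.~Wang.
Single-parameter combinatorial auctions with partially public valuations.
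arXiv:1007.3539, 2010.

\bibitem{gw}
M.~X. Goemans and D.~P. Williamson.
New $3/4$-approximation algorithms for the maximum satisfiability problem.
\emph{SIAM Journal on Discrete Mathematics}, 7(4):656--666, 1994.

\bibitem{groves}
T.~Groves.
Incentives in teams.
\emph{Econometrica}, 41(4):617--631, 1973.

\bibitem{han}
M.~Han, S.~A. Esmaeili, M.~Albert, and H.~Xu.
Data auctions for retrieval augmented generation.
arXiv:2508.16007, 2025.

\bibitem{khachiyan}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR}, 244(5):1093--1096, 1979.

\bibitem{lavi}
R.~Lavi and C.~Swamy.
Truthful and near-optimal mechanism design via linear programming.
\emph{Journal of the ACM}, 58(6), Article 25, 2011.

\bibitem{lewis}
P.~Lewis et al.
Retrieval-augmented generation for knowledge-intensive NLP tasks.
In \emph{NeurIPS}, pages 9459--9474, 2020.

\bibitem{myerson}
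R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{rochet}
J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
\emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\bibitem{vickrey}
W.~Vickrey.
Counterspeculation, auctions, and competitive sealed tenders.
\emph{Journal of Finance}, 16(1):8--37, 1961.

\end{thebibliography}

\appendix

\section{Omitted Proofs of Section \ref{sec:welfare}}

\subsection{Proof of Lemma \ref{lem:deliver}}\label{app:deliver}

\begin{proof}
Step 1 is possible by \eqref{eq:P} and produces disjoint sets. By independence, $\E[\cov_i(S_i)]=\mu_i$. Using in turn $1-x\le e^{-x}$, the constraint on $C_{ij}$ in \eqref{eq:P}, and the fact that the convex function $e^{-x}$ lies below its chord on $[0,1]$, we get
\begin{equation}\label{eq:round}
\prod_{k\in N_i(j)}(1-X_{ik})\;\le\; e^{-\sum_{k\in N_i(j)}X_{ik}}\;\le\; e^{-C_{ij}}\;\le\;1-\alpha\,C_{ij}.
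\end{equation}
Hence $\mu_i\ge z_i\ge0$, so Step 3 uses a valid probability. That step scales the expected coverage from $\mu_i$ to $z_i$.
\end{proof}

\section{Omitted Proofs of Section \ref{sec:ic}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The algorithm solves $m+1$ rational LPs over $P$, one for $\bb$ and one for each $(0,\bb_{-i})$. The rest is $O(mn^2)$ operations, so it runs in polynomial time. By Lemma \ref{lem:deliver}, bidder $i$ has expected coverage $z_i(\bb)$, and so the expected welfare is $V(\bb)$.

\emph{Approximation.} Take an optimal allocation. Let $X_{ik}$ indicate that $i$ receives $k$, and let $C_{ij}$ indicate that $i$ receives a point of $N_i(j)$. This pair lies in $P$ and its promise has value $\alpha\W^*(\bb)$. Thus $V(\bb)\ge\alpha\W^*(\bb)$.

Now fix $i$ and $\bb_{-i}$, and use the notation of \eqref{eq:key}.

\emph{Monotonicity.} Adding \eqref{eq:key} for $(s,t)$ and for $(t,s)$ gives $(s-t)\big(z_i(s)-z_i(t)\big)\ge0$.

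\emph{Incentive compatibility.} A bidder of type $\theta_i$ who bids $t$ has utility
\[
\theta_i z_i(t)-p_i\;=\;V(t)+(\theta_i-t)\,z_i(t)-V(0)\;\le\;V(\theta_i)-V(0)
\]
by \eqref{eq:key}, with equality when $t=\theta_i$.

\emph{Individual rationality and prices.} Taking $(s,t)=(\theta_i,0)$ in \eqref{eq:key} shows that the truthful utility $V(\theta_i)-V(0)$ is at least $\theta_i z_i(0)\ge0$. Taking $(s,t)=(0,b_i)$ gives $p_i\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:m}}\label{app:m}

\begin{proof}
By the AM--GM inequality and \eqref{eq:P}, for each point $k$,
\[
\sum_i\beta^{X_{ik}}\;\ge\; m\,\beta^{\frac1m\sum_iX_{ik}}\;\ge\; m\,\beta^{1/m}\;=\;m-1.
\]
So the nonnegative numbers $1-\beta^{X_{ik}}$ sum over $i$ to at most one, and Step 1 of Algorithm \ref{alg:deliver} is still possible. The function $\beta^x$ is decreasing and convex, so in place of \eqref{eq:round} we have
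\[
\prod_{k\in N_i(j)}\beta^{X_{ik}}\;\le\;\beta^{C_{ij}}\;\le\;1-(1-\beta)\,C_{ij}.
\]
Lemma \ref{lem:deliver} therefore holds with $\alpha=1-\beta$, and the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

\end{document}
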